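# Shrinkage Estimators Adaptive to Sparsity, Asymmetry and Unknown Regular Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a sparse vector of $p$ location parameters under squared error, with one observation per coordinate and an unknown noise density. The benchmark is the risk $R^*$ of the best coordinatewise rule chosen with knowledge of both the density and the parameters. The density is assumed to be fixed, positive and log-concave, with a mild regularity condition on its tails. The sparsity level $s$ satisfies $\log^{20}p\le s=o(p)$. We construct a thresholding estimator that uses neither the density nor $s$ and has risk at most $(1+o(1))(R^*+\sigma^2s)$, where $\sigma^2$ is the second moment of the noise. Suppose further that the characteristic function of the noise has no real zero and that the parameters lie in at most $s/\log^{20}p$ unit intervals. Then a corrected estimator has risk at most $(1+o(1))R^*+o(s)$, and its risk is $R^*+o(s)$ if the noise happens to be normal. Without log-concavity no estimator has these properties, even for symmetric noise arbitrarily close to the Laplace law.

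**Keywords:** Asymmetric parameter space, compound decision, empirical Bayes, log-concave density, sparse parameter space, unknown noise.

## 1 Introduction

Robbins (1951) observed that a statistician who faces many similar problems can do almost as well as one who is told the empirical distribution of their parameters. For normal means with known variance this idea is now well developed. In particular, Brown and Greenshtein (2009) and Jiang and Zhang (2009) gave estimators whose risk is asymptotically that of the best coordinatewise rule, even for sparse vectors. These results take the noise distribution as given. That is a serious assumption under sparsity, because the best rule depends on the far tail of the noise, in the region where signals hide it.

We observe $\mathbf Y=(y_1,\dots,y_p)$, where

$$y_i=\mu_i+z_i,\qquad z_i\overset{iid}{\sim}\varphi,\qquad \varphi\text{ is an unknown log-concave density}, \tag{1.1}$$

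and most coordinates of $\boldsymbol\mu$ are zero or nearly so. Zhang, Zhang and Wells (2008) studied this model for known symmetric $\varphi$. They extended the thresholding rules of Johnstone and Silverman (2004) to allow unequal numbers of positive and negative signals. They left open the risk theory, the treatment of unequal positive and negative magnitudes, and the case of an unknown noise scale. We take up these questions together, with new estimators and with the whole noise density unknown.

The closest result for unknown noise is due to Comminges et al. (2021). They obtained minimax rates for sparse vectors over classes of noise laws with a given tail exponent. Those rates concern the worst signal and the worst noise in the class, and hold up to constants. Ignatiadis et al. (2023) approach the Bayes risk with nonparametric errors, but need replicated observations. Chen, Deb and Ignatiadis (2026) treat errors that are approximately normal. In multiple testing, unknown null distributions have been studied by Efron (2004), Roquain and Verzelen (2022) and Xiang et al. (2026). We know of no earlier result that attains the compound oracle risk with leading constant one, from a single observation per coordinate, over a nonparametric family of noise laws.

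Our construction uses log-concavity twice. It bounds the hidden tail of the noise by extrapolation from the visible part. It also gives a monotone likelihood ratio, so that signals which contaminate the visible part make the extrapolation conservative. A contamination of relative size $\eta$ then costs us order $\eta^2$, while it costs the oracle order $\eta$.

Some ingredients are borrowed. Walther (2002) used departures from log-concavity to detect mixing, and Arias-Castro and Jiang (2021) studied the largest log-concave component of a density. Our second stage is a minimum distance fit of a mixing distribution, as in Deely and Kruse (1968).

## 2 Estimators That Do Not Use the Noise Density

### 2.1 Definitions

Write $\ell=\log p$ and $\sigma^2=\int z^2\varphi(z)\,dz$. The risk of an estimator and the oracle risk are

$$R(\hat{\boldsymbol\mu})=\sum_{i=1}^pE(\hat\mu_i-\mu_i)^2,\qquad R^*=\min_{\delta}\sum_{i=1}^pE\{\delta(y_i)-\mu_i\}^2.$$

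The minimum is over all Borel functions $\delta$, so the oracle may use both $\varphi$ and $\boldsymbol\mu$.

**Definition 2.1.** A positive log-concave density $\varphi=e^{-\psi}$ is *regular* if the right derivative of $\psi$ satisfies

$$\psi'(z+1)/\psi'(z)\to1\quad\text{as }|z|\to\infty. \tag{2.1}$$

Symmetry is not required. The normal, Laplace, logistic, Huber and skew-normal densities are regular, as are those proportional to $\exp(-|z|^a)$ with $a\ge1$, at any location and scale.

**Definition 2.2.** Fix $\alpha\in[1,2)$ and let

$$\Theta(s)=\Big\{\boldsymbol\mu\in\mathbb R^p:\ \sum_i\min(|\mu_i|,1)^\alpha\le s\Big\}.$$

Let $\Theta_0(s)$ consist of those $\boldsymbol\mu\in\Theta(s)$ whose coordinates can be covered by at most $s/\ell^{20}$ intervals of unit length.

The space $\Theta(s)$ contains every vector with at most $s$ nonzero coordinates, and every ball $\sum|\mu_i|^a\le s$ with $0<a\le\alpha$. If $s\ge p^\beta$ for a fixed $\beta>0$, the covering condition holds for large $p$ whenever $\max|\mu_i|\le p^{\beta/2}$. Throughout, $\varphi$ is fixed and $s=s_p$ satisfies

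$$s\ge\ell^{20},\qquad s/p\to0. \tag{2.2}$$

The estimators below do not depend on $\varphi$, $s$ or $\alpha$.

### 2.2 A Thresholding Approach

Call $\mu_i$ *large* if $|\mu_i|>1$ and *small* otherwise. Let $G$ put unit mass at each large coordinate, so that $G(\mathbb R)\le s$. Define

$$\lambda_0(y)=\sum_{\text{small}}\varphi(y-\mu_i),\quad \lambda_1=\varphi*G,\quad\lambda=\lambda_0+\lambda_1,\quad w=\frac{\lambda_0}{\lambda},\quad\bar w=1-w.$$

Also let

$$\zeta=(z\varphi)*G,\qquad g=\zeta/\lambda_1,\qquad \nu(y)=\sum_{\text{small}}\mu_i\varphi(y-\mu_i),$$

with $g=0$ if $G=0$. The oracle rule is the posterior mean under the empirical distribution of $\boldsymbol\mu$, namely

$$\delta^*(y)=\bar w(y)\{y-g(y)\}+\nu(y)/\lambda(y). \tag{2.3}$$

The last term will be negligible. We first estimate $w$.

For an interval $I$, let $N(I)$ be the number of observations in $I$, and put

$$U(I)=\big(\sqrt{N(I)}+\ell\big)^2,\qquad L(I)=\big(\sqrt{N(I)}-\ell\big)_+^2.$$

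For $0\le y\le\ell^2$, define

$$\hat w(y)=1\wedge\inf_{0<h\le a<b<c\le y}\ \frac{U(I_b)^{1+k}}{L(I_a)^k\,L(I_c)}\exp\Big\{\frac{1+k}{(1+b)^4}\Big\}, \tag{2.4}$$

where $I_t=(t-h,t]$ and $k=(c-b)/(b-a)$. A zero denominator gives $+\infty$. Thus $\hat w(y)$ records the strongest significant violation of log-concavity among the counts in $[0,y]$. Set $\hat w(y)=0$ for $y>\ell^2$, and define $\hat w$ on the negative half-line by applying the same construction to $-\mathbf Y$. Our first estimator is

$$\tilde\mu_i=\{1-\hat w(y_i)\}y_i. \tag{2.5}$$

Like the generalized thresholding rules of Zhang, Zhang and Wells (2008), the fitted rule is nondecreasing, shrinks toward zero, and vanishes on an interval that need not be symmetric.

**Theorem 2.1.** *If $\varphi$ is regular and (2.2) holds, then*

$$\limsup_{p\to\infty}\ \sup_{\boldsymbol\mu\in\Theta(s)}\frac{R(\tilde{\boldsymbol\mu})}{R^*+\sigma^2s}\le1.$$

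Remark 1: For noise with mean zero, the term $\sigma^2s$ cannot be reduced by a constant factor, even if $\varphi$ is known. Draw $\mu_i$ uniformly from $[2iA,(2i+1)A]$ for $i\le s$, independently, and set the other coordinates to zero. As $A\to\infty$, the Bayes risk tends to $\lfloor s\rfloor\sigma^2$, whereas $R^*\to0$ uniformly. Some restriction on the spread of the signals, such as that in $\Theta_0(s)$, is therefore needed to go further.

### 2.3 An Empirical Bayes Correction

We next estimate $g$ on the set $\hat O=\{y:\hat w(y)\le1/2\}$. This set consists of two half-lines with endpoints $\hat\tau_-\le0\le\hat\tau_+$. Put $\hat\tau=\min(|\hat\tau_-|,\hat\tau_+)$ and $\hat n=N(\hat O)$. If $\hat n=0$, no correction is made. Otherwise we proceed in three steps.

1. Choose a positive log-concave density $\hat\varphi$ whose Kolmogorov distance from the empirical distribution of $\mathbf Y$ is within $1/p$ of the infimum over such densities.

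2. With $J$ ranging over the cells $[j,j+1)$, $j\in\mathbb Z$, and $I$ over intervals, define for a finite signed measure $\chi$
$$\|\chi\|_{\hat O}=\sum_J\sup_{I\subset J\cap\hat O}|\chi(I)|.$$
Put
$$D(H)=\|N-\hat\varphi*H\|_{\hat O},\qquad\theta=(1+\hat\tau)^{-1/2}+1/\log(ep/\hat n).$$
Choose a nonzero, finitely supported, nonnegative measure $\hat G$ that minimizes $D(H)+\theta H(\mathbb R)$ over such measures to within $\theta$.

3. Let $\hat\lambda=\hat\varphi*\hat G$, $\hat\zeta=(z\hat\varphi)*\hat G$ and $\hat g_0=\hat\zeta/\hat\lambda$. Writing $[\,\cdot\,]_M$ for truncation to $[-M,M]$, set
$$\hat g=[\hat g_0]_{\hat M},\qquad\hat M=\min\big\{\ell,\ (\hat n/D(\hat G))^{1/4}\big\}.$$

Both choices can be made measurably from countable dense families. The corrected estimator is

$$\hat\mu_i=\tilde\mu_i-\hat g(y_i)1_{\hat O}(y_i). \tag{2.6}$$

**Theorem 2.2.** *If $\varphi$ is regular, its characteristic function has no real zero, and (2.2) holds, then uniformly over $\boldsymbol\mu\in\Theta_0(s)$,*

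$$R(\hat{\boldsymbol\mu})\le(1+o(1))R^*+o(s).$$

**Theorem 2.3.** *If $\varphi$ is a normal density and (2.2) holds, then the same estimator satisfies*

$$\sup_{\boldsymbol\mu\in\Theta_0(s)}|R(\hat{\boldsymbol\mu})-R^*|=o(s).$$

Remark 2: The condition on the characteristic function holds for normal, Laplace and logistic noise, and for every infinitely divisible law. Under the assumptions of Theorem 2.2, $\hat{\boldsymbol\mu}$ matches the oracle to first order whenever $R^*/s$ is bounded away from zero.

Remark 3: A fixed rule with $|\delta(y)|\le|y|$ has risk bounded away from zero at each large coordinate. Suppose that the assumptions of Theorem 2.2 hold and the number of large coordinates is of order $s$. Then $\hat{\boldsymbol\mu}$ is asymptotically at least as good as every fixed generalized shrinkage rule, including one tuned with knowledge of $\varphi$ and $\boldsymbol\mu$.

The last theorem shows that the other assumptions cannot replace log-concavity.

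**Theorem 2.4.** *Let $\varphi_0(z)=e^{-|z|}/2$, $\beta\in(0,1)$ and $s=\sqrt p$. For every sequence of estimators $\check{\boldsymbol\mu}$ there is a symmetric density $\varphi$, with $|\varphi/\varphi_0-1|\le\beta$, satisfying (2.1) and having a positive characteristic function, for which*

$$\limsup_{p\to\infty}\ \sup_{\boldsymbol\mu\in\Theta_0(s)}\frac{R(\check{\boldsymbol\mu})}{R^*+\sigma^2s}>1.$$

## 3 Illustrations of the Theory

The theorems are precise enough to measure the benefit of asymmetry. Take $s=2\lfloor\sqrt p\rfloor$ and symmetric noise. Let $R^{\rm sym}$ be the oracle risk when $\delta$ is required to be antisymmetric.

### 3.1 Unequal Numbers of Positive and Negative Signals

Suppose that $s$ coordinates equal $m>1$ and the others are zero. Pointwise minimization gives

$$R^*=m^2\int\frac{\lambda_0\lambda_1}{\lambda_0+\lambda_1},\qquad R^{\rm sym}\ge m^2\int_0^\infty\frac{2\lambda_0\lambda_1}{2\lambda_0+\lambda_1}.$$

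For Laplace noise take $m=\log\{(p-s)/s\}+\log\ell$. On $(0,m)$ we have $\lambda_0=Ae^{-v}$ and $\lambda_1=Ae^{v}$, where $v$ is the signed distance from the crossing point and $A=s/(2\sqrt\ell)$. Hence $R^*\sim\pi Am^2/2\gg s$ and $R^{\rm sym}\ge(\sqrt2-o(1))R^*$. By Theorem 2.1, $\tilde{\boldsymbol\mu}$ improves on the antisymmetric oracle by a factor of at least $\sqrt2-o(1)$.

For standard normal noise $Z$, take $m^2=2\log\{(p-s)/s\}$. Then $R^*=sm^2E(1+e^{mZ})^{-1}=sm^2/2$, while

$$R^{\rm sym}\ge sm^2E\frac{1\{Z>-m\}}{1+e^{mZ}/2}=R^*+(1+o(1))\frac{sm\log2}{\sqrt{2\pi}}.$$

The gain is of second order here, but it diverges per signal. By Theorem 2.3, $\hat{\boldsymbol\mu}$ obtains all of it up to $o(1)$ per signal.

### 3.2 Unequal Magnitudes

With normal noise, let $s/2$ coordinates equal $\ell^2$, let $s/2$ equal $-\ell^2-1$, and let the rest be zero. The signs are balanced, which is the kind of asymmetry that Zhang, Zhang and Wells (2008) found their prior unable to exploit. An antisymmetric rule must distinguish two means at distance one from a single observation, so $R^{\rm sym}$ is at least of order $s$. Since $R^*=o(1)$, Theorem 2.3 gives $R(\hat{\boldsymbol\mu})/R^{\rm sym}\to0$.

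## 4 Proofs of the Theorems

Put $\epsilon=s/p$, $f=p\varphi$ and $\Lambda(I)=\int_I\lambda$. Constants $c,C>0$ depend only on $\varphi$ and $\alpha$, and $p$ is taken sufficiently large. Limits are uniform in $\boldsymbol\mu$ and, for random quantities, over the event $\mathcal E$ defined below. Statements proved for $y\ge0$ have counterparts for $y\le0$ by reflection.

We use the following standard properties of a log-concave density. It is unimodal and bounded by $Ce^{-c|z|}$. Its integral over a moving interval of fixed length is log-concave. The ratio $\varphi(y-\mu)/\varphi(y)$ is nondecreasing in $y$ for $\mu>0$ and nonincreasing for $\mu<0$. Consequently, all posterior means are nondecreasing.

Regularity gives $\psi'(x+v)\sim\psi'(x)\ge c$ as $x\to\infty$, uniformly for bounded $v$. Since $\psi(x)-\psi(x-j)\ge j\psi'(x-j)$ for every fixed $j$, it also gives

$$\psi'(x+1)=o(\psi(x)). \tag{4.1}$$

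### 4.1 Proof of Theorem 2.1

A fixed rule $\delta$ has risk $R^*+\int(\delta-\delta^*)^2\lambda$. By Jensen's inequality,

$$\int g^2\lambda_1\le\sigma^2s,\qquad\int g^4\lambda_1\le Cs. \tag{4.2}$$

To prove Theorems 2.1–2.3 together, we measure errors against

$$B=\begin{cases}s,&\text{if }\varphi\text{ is normal},\\ s+\int y^2\bar w\lambda_0,&\text{otherwise}.\end{cases}$$

Keeping only the posterior variance between the small and large groups gives

$$R^*\ge\int(y-g-\nu/\lambda_0)^2\,\bar w\lambda_0.$$

Since $|\nu|\le\lambda_0$ and $\bar w\lambda_0\le\lambda_1$, it follows from (4.2) that

$$B\le C(R^*+s). \tag{4.3}$$

**Lemma 4.1.** *Let $\mathcal E$ be the event that $\max_i|z_i|\le\ell^2$ and $|\sqrt{N(I)}-\sqrt{\Lambda(I)}|\le\ell$ for all intervals $I$. Then $P(\mathcal E^c)\le Cp^2e^{-c\ell^2}$, and $\mathcal E^c$ contributes $o(1)$ to the risks of $\tilde{\boldsymbol\mu}$, $\hat{\boldsymbol\mu}$ and $\delta^*$.*

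*Proof.* For a fixed interval, Bernstein's inequality gives $P(|\sqrt N-\sqrt\Lambda|>t)\le2e^{-ct^2}$. Divide the line into $p$ intervals of $\Lambda$-mass one, and apply this bound with $t=\ell-\sqrt2$ to all unions of consecutive ones. Every interval lies between two such unions, possibly empty, whose masses differ by at most two. The exponential tail bound handles $\max|z_i|$.

Both estimators have coordinate errors at most $|z_i|+2\ell^2$. Also, $\sum_iE\{\delta^*(y_i)-\mu_i\}^4\le Cp$ by Jensen's inequality. The last assertion follows from the Cauchy–Schwarz inequality. □

On $\mathcal E$ we have

$$L(I)\le\Lambda(I)\le U(I),\qquad\Lambda(I)\le2L(I)+8\ell^2. \tag{4.4}$$

Let $T$ be the largest solution of $T^4f(T)=s$. Then $T\to\infty$ and $T\le C\log(1/\epsilon)$, so $f\ge c\ell^{16}$ on $[0,T]$. Let $G_+$ be the restriction of $G$ to the positive half-line, and put $r=(\varphi*G_+)/f$. This function is continuous and nondecreasing. Both $r$ and $\bar w$ tend to zero uniformly on compact sets.

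**Lemma 4.2.** *Uniformly on $[0,T]$,*

$$\lambda_0=f\{1+O(\sqrt\epsilon)\},\qquad\lambda_1=f\{r+O(\epsilon)\}. \tag{4.5}$$

*Moreover, $\int_T^\infty y^2\lambda_0=o(s)$ and $\int\nu^2/\lambda=o(s)$.*

*Proof.* Let $\omega=\sup_{[-1,T+1]}|\psi'|$. Since $\psi(T)\sim\log(1/\epsilon)$, (4.1) gives $e^\omega=\epsilon^{-o(1)}$. For small $\mu_i$ and $0\le y\le T$,

$$|\varphi(y-\mu_i)/\varphi(y)-1|\le|\mu_i|e^\omega.$$

Hölder's inequality gives $p^{-1}\sum_{\text{small}}|\mu_i|\le\epsilon^{1/\alpha}$. As $\alpha<2$, this proves the first relation in (4.5). It also gives $|\nu|\le f\epsilon^{1/\alpha-o(1)}$ on $[0,T]$. The contribution of the negative large coordinates to $\lambda_1/f$ is nonincreasing, and is at most $C\epsilon$ at zero. This proves the second relation.

Beyond $T$, each summand of $\lambda_0$ decreases at exponential rate at least $c$. Thus

$$\int_T^\infty y^2\lambda_0\le CT^2f(T)=Cs/T^2.$$

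Finally, $\int_0^\infty\nu^2/\lambda\le Cp\,\epsilon^{2/\alpha-o(1)}+\int_T^\infty\lambda_0=o(s)$. □

The next lemma says that the extrapolation is conservative.

**Lemma 4.3.** *On $\mathcal E$, $\hat w\ge w$ on $[0,T]$.*

*Proof.* Consider a term in (2.4) with $y\le T$. Let $F_t=\int_{I_t}f$ and $r_t=F_t^{-1}\int_{I_t}rf$. Log-concavity gives $F_b^{1+k}\ge F_a^kF_c$. Monotonicity gives $r_a\le r_b$ and $r_c\le r(y)$. By (4.4) and (4.5),

$$\frac{U(I_b)^{1+k}}{L(I_a)^kL(I_c)}\ge\frac{(1+r_b)^{1+k}}{(1+r_a)^k(1+r_c)}e^{-C(1+k)\sqrt\epsilon}\ge w(y)e^{-C'(1+k)\sqrt\epsilon}.$$

Since $(1+T)^4\sqrt\epsilon\to0$, the exponential factor in (2.4) compensates for the last factor. □

Let $\Delta(y)$ be the supremum of $|\hat w(y)-w(y)|$ over all samples in $\mathcal E$. This function is nonrandom. It is measurable because $\hat w$ is monotone on each half-line.

**Proposition 4.4.** $\int(1+y^2)\Delta^2\lambda=o(B)$.

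*Proof.* We will choose $\eta\in(0,1/16]$ and nonrandom points $x\le x'\le T$, with $x\to\infty$, $x'\le2x$ and $r(x)\le1/16$. We first obtain bounds valid for any such choice.

Put $\rho=\psi'(x)$, so that $c\le\rho\le\ell$, and let $h=\ell^{-6}$. For $y=x+u/\rho>x$, use $(a,b,c)=(x-1/\rho,x,y)$ in (2.4). Then $k=u$.

Every interval of length $h$ in $[0,T]$ has $\Lambda$-mass at least $c\ell^{10}$. On such intervals, $U$ and $L$ equal $\Lambda\{1+O(\ell^{-4})\}$. On $I_a$ and $I_b$, the function $f$ varies by a factor of at most $e^{\rho h}$. Since $\ell^{-4}+\sqrt\epsilon=O(x^{-4})$, (4.5) yields

$$\hat w(y)L(I_y)\le h\kappa(y), \tag{4.6}$$

where

$$\kappa(y)=f(x)\Big\{\frac{f(x)}{f(x-1/\rho)}\Big\}^u\exp\big[(1+u)\{r(x)+Cx^{-4}\}\big].$$

By regularity, $f(x)/f(x-1/\rho)\to e^{-1}$. Hence $\kappa$ decreases in $y$ at exponential rate at least $\rho/2$. We divide $[0,\infty)$ into four parts.

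(a) On $[0,x]$, Lemma 4.3 gives $\Delta\le\bar w$.

(b) Let $\mathcal X=\{y\in(x,\ell^2]:\Lambda(I_y)<(1-\eta)h\lambda(y)\}$. Since $\lambda_0$ decreases beyond $x-h$, on $\mathcal X$ we have

$$\eta\lambda(y)\le\Big|\lambda_1(y)-h^{-1}\int_{I_y}\lambda_1\Big|.$$

The function $\lambda_1$ has total variation at most $Cs$, so the right side has integral at most $Chs$. Thus $\mathcal X$ contributes at most $Cs/(\eta\ell^2)$.

(c) On $(x,x']\setminus\mathcal X$, Lemma 4.3, (4.5) and (4.6) give

$$w\le\hat w\le Qw,\qquad Q=(\kappa/f)\exp(2\eta+Cx^{-4}).$$

Also, $w^2\lambda\le\lambda_0\le2f(x)e^{-u}$. This part contributes at most

$$C\frac{x^2f(x)}{\rho}\int_0^{\rho(x'-x)}(Q-1)^2e^{-u}\,du. \tag{4.7}$$

(d) On $(x',\infty)\setminus\mathcal X$, we have $(\hat w-w)^2\lambda\le\hat w\lambda+\lambda_01\{y>T\}$. For $y\le\ell^2$, (4.4) and (4.6) give $\hat w\lambda\le4\kappa+16\ell^2/h$, and beyond $\ell^2$ we have $\hat w=0$. By Lemma 4.2, this part contributes at most

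$$Cx^2\kappa(x')/\rho+C\ell^{14}+o(s). \tag{4.8}$$

*Non-normal noise.* Fix $\eta$ and $K\ge1$. Let $x$ be the largest point of $[0,T]$ with $r(x)\le\eta$, and put $x'=\min(x+K/\rho,T)$. We claim that

$$x^2f(x)/\rho\le CB/\eta. \tag{4.9}$$

If $x+1/\rho\le T$, then $\bar w\ge\eta/2$ and $\lambda_0\ge cf(x)$ on $[x,x+1/\rho]$, and (4.9) follows from the definition of $B$. Otherwise $f(x)\le Cf(T)$, and the left side is $o(s)$.

In part (a), $\bar w^2\lambda=(\lambda_1/\lambda_0)\bar w\lambda_0\le2\eta\bar w\lambda_0$, so the contribution is at most $2\eta B$. Part (b) contributes $o(s)$.

In part (c), regularity gives $f(y)=f(x)e^{-u+o(1)}$, so $1\le Q\le e^{4\eta(1+u)}$. The integral in (4.7) is at most $C\eta^2$. By (4.9), the contribution is at most $C\eta B$.

In part (d), if $x'=T$, then $\kappa(T)/f(T)$ is bounded in terms of $K$, and (4.8) is $o(s)$. Otherwise $\kappa(x')\le2f(x)e^{-K/2}$. Altogether the integral is at most

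$$\{C\eta+Ce^{-K/2}/\eta+o(1)\}B.$$

Let $p\to\infty$, then $K\to\infty$, and then $\eta\to0$.

*Normal noise.* Let $x$ be the largest solution of $f(x)=sx^2$, and take $x'=T$ and $\eta=x^{-2}$. Then $x\sim T$, $x^2\le C\ell$ and $\rho\asymp x$. Since $\lambda_1\le Cs$, we have $r(x)\le Cx^{-2}$. Part (a) contributes at most

$$Cs^2x^2\int_0^x\frac{dy}{f(y)}\le\frac{Cs^2x}{f(x)}=\frac{Cs}x.$$

Part (b) contributes $O(s/\ell)$.

In part (c), $u\le\log\{f(x)/f(T)\}=O(\log x)$. As $\log f$ is quadratic, linear extrapolation from $x-1/\rho$ and $x$ has error $O\{u(1+u)/\rho^2\}$. Therefore $0\le Q-1\le C(1+u)^2/x^2$, and (4.7) is $O(s/x)$. The same estimate gives $\kappa(T)\le2f(T)$, so (4.8) is $o(s)$. □

*Proof of Theorem 2.1.* By (2.3), (4.2) and Lemma 4.2, the fixed rule $\bar w(y)y$ has risk

$$R^*+\int(\bar wg-\nu/\lambda)^2\lambda\le R^*+\sigma^2s+o(s).$$

On $\mathcal E$, $|\tilde\mu_i-\bar w(y_i)y_i|\le|y_i|\Delta(y_i)$. The expected sum of squares of these bounds is $\int y^2\Delta^2\lambda=o(B)$. Minkowski's inequality, (4.3) and Lemma 4.1 complete the proof. □

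### 4.2 Proof of Theorem 2.2

In this subsection the assumptions of Theorem 2.2 are in force, and statements about random quantities are made on $\mathcal E$. We use two published results.

* If log-concave densities $\varphi_n$ converge in distribution to a continuous density $\varphi$, then $\sup_ze^{c|z|}|\varphi_n(z)-\varphi(z)|\to0$ for some $c>0$ depending only on $\varphi$ (Cule and Samworth, 2010, Proposition 2).
* If the Fourier transform of $\varphi\in L^1$ has no real zero, then finite linear combinations of translates of $\varphi$ are dense in $L^1$ (Wiener, 1932).

Let $\mathcal J$ be the family of cells within distance $\ell^2$ of some $\mu_i$. These cells contain all observations, and $|\mathcal J|\le Cs\ell^{-18}$.

**Lemma 4.5.** *We have $\hat\tau\to\infty$, $\hat n\le Cs$, $\hat G(\mathbb R)\le CB$ and $D(G)+D(\hat G)=o(B)$. Also $\sup_ze^{c|z|}|\hat\varphi(z)-\varphi(z)|\to0$.*

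*Proof.* The Kolmogorov distance between $\varphi$ and the empirical distribution is at most

$$\epsilon+C\epsilon^{1/\alpha}+3\ell/\sqrt p\le C\sqrt\epsilon.$$

The same bound therefore holds between $\varphi$ and $\hat\varphi$, and the first cited result gives the last assertion. In particular, the total variations of both densities are bounded by a constant. Dividing $[-1/b,1/b]$ into intervals of length about $b$ gives

$$\|\hat\varphi-\varphi\|_1\le Cb+Cb^{-2}\sqrt\epsilon+Ce^{-c/b}.$$

With $b=\epsilon^{1/6}$, this is $O(\epsilon^{1/6})$.

By Lemma 4.3, $\lambda_0\le\lambda_1$ on $\hat O\cap[0,T]$. Together with Lemma 4.2, this gives $\hat\tau\to\infty$, $\Lambda(\hat O)\le Cs$ and $\hat n\le Cs$. Hence $\theta\to0$. We also have

$$\int_{\hat O}\lambda_0\le CB/\hat\tau. \tag{4.10}$$

For non-normal noise this follows from $\int_{\hat O}y^2\lambda_0\le2B+o(s)$. For normal noise, if $\hat\tau_+<T$, then $\lambda_0(\hat\tau_+)\le Cs$, and $\lambda_0$ decreases beyond that point at rate at least $c\hat\tau$. If $\hat\tau_+\ge T$, use Lemma 4.2.

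The $\Lambda$-mass outside the cells of $\mathcal J$ is $o(1)$. Since $|N(I)-\Lambda(I)|\le2\ell\sqrt{\Lambda(I)}+\ell^2$,

$$\|N-\Lambda\|_{\hat O}\le2\ell\sqrt{|\mathcal J|\Lambda(\hat O)}+\ell^2|\mathcal J|+o(1)\le Cs\ell^{-8}.$$

Consequently,

$$D(G)\le CB(\ell^{-8}+\hat\tau^{-1}+\epsilon^{1/6})=o(B). \tag{4.11}$$

By the choice of $\hat G$,

$$D(\hat G)+\theta\hat G(\mathbb R)\le\min\{D(G)+\theta s,\ \hat n\}+\theta.$$

Thus $D(\hat G)=o(B)$. If $\hat n\ge s\epsilon$, then

$$1/\theta\le\min\{\sqrt{1+\hat\tau},\ 1+2\log(1/\epsilon)\},$$

and (4.11) gives $\hat G(\mathbb R)\le s+o(B)$. If $\hat n<s\epsilon$, then $\hat G(\mathbb R)\le\hat n\log(ep/\hat n)+1=o(s)$. □

**Lemma 4.6.** $\int_{\hat O}(|\hat\lambda-\lambda_1|+|\hat\zeta-\zeta|)=o(B)$.

*Proof.* Put $d=\varphi*(\hat G-G)$ and $d_1=(z\varphi)*(\hat G-G)$. By Lemma 4.5, these differ from $\hat\lambda-\lambda_1$ and $\hat\zeta-\zeta$ by $o(B)$ in $L^1$, and $\|d\|_{\hat O}=o(B)$.

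The function $d$ has total variation at most $CB$. Dividing each $J\cap\hat O$ into $j$ equal intervals gives $\int_{\hat O}|d|\le j\|d\|_{\hat O}+CB/j$. Since $j$ is arbitrary,

$$\int_{\hat O}|d|=o(B). \tag{4.12}$$

Given $\eta>0$, choose a finite sum with $\|z\varphi-\sum_jc_j\varphi(\cdot-t_j)\|_1\le\eta$. If a set $S$ satisfies $S-t_j\subset\hat O$ for all $j$, then

$$\int_S|d_1|\le C\eta B+\sum_j|c_j|\int_{\hat O}|d|=C\eta B+o(B). \tag{4.13}$$

For normal noise, $z\varphi$ is a linear combination of $\varphi$ and $\varphi'$. Approximating $\varphi'$ by a one-sided difference quotient allows $S$ to be either half-line of $\hat O$. This proves the lemma in that case.

For other noise, put $A=\max|t_j|$. Then (4.13) covers $\hat O$ except for two strips of length $A$, one of which is $S_+=[\hat\tau_+,\hat\tau_++A]$. Outside $\hat O$, either $w\ge1/4$ or $\Delta\ge1/4$. Hence $\lambda_1\le4\bar w\lambda_0+16\Delta^2\lambda$ there, and

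$$\int_{\hat O^c}y^2\lambda_1\le CB.$$

Fix $A'>0$. Since $\varphi$ is positive, each large coordinate within distance $A'$ of $S_+$ gives the interval $(\hat\tau_+-1,\hat\tau_+)$ a probability bounded below in terms of $A$ and $A'$. The number of such coordinates is therefore $O(B/\hat\tau^2)=o(B)$. The other large coordinates give $S_+$ total mass at most $sP(|z_1|>A')$. Letting $A'\to\infty$ shows that $\int_{S_+}\lambda_1=o(B)$.

By (4.12), also $\int_{S_+}\hat\lambda=o(B)$. Since $\int g^2\lambda_1+\int\hat g_0^2\hat\lambda\le CB$, the Cauchy–Schwarz inequality gives $\int_{S_+}(|\zeta|+|\hat\zeta|)=o(B)$. The other strip is treated in the same way. Let $\eta\to0$ in (4.13). □

It remains to evaluate the fitted rule at the same observations that were used to fit it.

**Proposition 4.7.** $\sum_iE\{\hat\mu_i-\delta^*(y_i)\}^2=o(B)$.

*Proof.* By Lemma 4.1 it suffices to work on $\mathcal E$. Fix $M\ge1$. The difference $\hat\mu_i-\delta^*(y_i)$ is the value at $y_i$ of

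$$(w-\hat w)y-\nu/\lambda+V_1+V_2+V_3,$$

where

$$V_1=\bar wg-[g]_M1_{\hat O},\quad V_2=([g]_M-[\hat g_0]_M)1_{\hat O},\quad V_3=([\hat g_0]_M-\hat g)1_{\hat O}.$$

The first two terms have expected sums of squares $o(B)$, by Proposition 4.4 and Lemma 4.2.

*The term $V_1$.* Since $1_{\hat O}$ is a nearest point of $\{0,1\}$ to $1-\hat w$,

$$|V_1|\le\bar w\,|g-[g]_M|+M\min(w,\bar w)+2M\Delta.$$

The right side is nonrandom. We check that $\int\min(w,\bar w)^2\lambda=o(B)$. For non-normal noise, the integral over a fixed interval $[-A,A]$ is at most $s\sup_{[-A,A]}\bar w=o(s)$, and the rest is at most $B/A^2$. For normal noise, let $x_0$ be the largest solution of $f(x_0)=s$. The integral over $[0,\infty)$ is at most $Cs^2\int_0^{x_0}1/f+\int_{x_0}^\infty\lambda_0=O(s/x_0)$. Using (4.2), we obtain

$$E\Big[1_{\mathcal E}\sum_iV_1(y_i)^2\Big]\le Cs/M^2+o(B).$$

*The term $V_2$.* If a function $v$ has supremum norm and total variation at most $A$ on every cell, integration by parts gives

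$$\Big|\sum_{y_i\in\hat O}v(y_i)-\int_{\hat O}v\hat\lambda\Big|\le2A\,D(\hat G). \tag{4.14}$$

Both $y-g(y)$ and $y-\hat g_0(y)$ are nondecreasing. Hence $[g]_M$ and $[\hat g_0]_M$ have positive variation at most one, and total variation at most $2+2M$, on every cell.

The function $[g]_M\lambda_1$ is the truncation of $\zeta$ at $\pm M\lambda_1$, and similarly for the fitted quantities. Therefore

$$|[g]_M-[\hat g_0]_M|\,\hat\lambda\le|\hat\zeta-\zeta|+2M|\hat\lambda-\lambda_1|.$$

Lemmas 4.5 and 4.6 and (4.14) now give $\sum_iV_2(y_i)^2=o(B)$.

*The term $V_3$.* If $\hat M<M$, then $\hat n\le M^4D(\hat G)=o(B)$, and $\sum_iV_3(y_i)^2\le M^2\hat n=o(B)$. If $\hat M\ge M$, then $V_3^2\le\hat g^4/M^2$. By (4.14) and Jensen's inequality,

$$\sum_{y_i\in\hat O}\hat g(y_i)^4\le\hat G(\mathbb R)\int z^4\hat\varphi+C\hat M^4D(\hat G)\le CB+C\hat n\le CB.$$

The whole expectation is thus at most $\{C/M^2+o(1)\}B$. Let $M\to\infty$. □

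Theorem 2.2 follows from Proposition 4.7, Minkowski's inequality and (4.3). □

### 4.3 Proof of Theorem 2.3

Now $B=s$. Put $\xi_i=\delta^*(y_i)-\mu_i$, and let $\hat\delta$ denote the fitted rule in (2.6). By Proposition 4.7 and Lemma 4.1, only the cross term remains to be bounded:

$$E\Big[1_{\mathcal E}\Big|\sum_i(\hat\delta-\delta^*)(y_i)\,\xi_i\Big|\Big]=o(s). \tag{4.15}$$

Let $\Xi(I)=\sum_i\xi_i1_I(y_i)$. The definition of $\delta^*$ gives $E\Xi(I)=0$ for every interval $I$. Put $v_J=\sum_iE\xi_i^21_J(y_i)$. Symmetrize with independent random signs, condition on the observations, order them, and apply Doob's inequality. This gives

$$E\sup_{I\subset J}|\Xi(I)|\le8\sqrt{v_J}.$$

Moreover, $\sum_Jv_J=R^*\le Cs\ell^4$, by comparison with the rule $y1\{|y|>\ell^2\}$.

If the noise has mean $m$ and variance $v$, Jensen's inequality for the posterior distribution gives

$$\exp\big[\{y-\delta^*(y)-m\}^2/(2v)\big]\le p\varphi(m)/\lambda(y).$$

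On a cell of $\mathcal J$ we have $\lambda\ge e^{-C\ell^4}$, so $|y-\delta^*(y)|\le C\ell^2$. Since $\delta^*$ is monotone, $y-\delta^*(y)$ has variation at most $C\ell^2$ on that cell. The same bounds on supremum and variation hold for $y\hat w(y)$ and $\hat g1_{\hat O}$, and hence for $\hat\delta-\delta^*$. Integration by parts bounds the left side of (4.15) by

$$C\ell^2\sum_{J\in\mathcal J}\sqrt{v_J}\le C\ell^2\sqrt{|\mathcal J|R^*}\le Cs\ell^{-5}.\qquad\square$$

### 4.4 Proof of Theorem 2.4

Suppose that the upper limit is at most one for every density described in the theorem. Put $\eta_k=\beta2^{-k-2}$. We choose dimensions $p_1<p_2<\cdots$ recursively, and set

$$\epsilon_k=\frac1{2\sqrt{p_k}},\qquad t_k=\log\frac{\eta_k}{\epsilon_k}>0.$$

Let $H_k$ put mass $1-\epsilon_k$ at zero and mass $\epsilon_k/2$ at each of $\pm t_k$. Define $\varphi_k=\varphi_{k-1}*H_k$, and let $\varphi_\infty$ be the infinite convolution.

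Each of these densities has the form $\varphi_0*H$, where $H$ is symmetric,

$$H\{0\}\ge1-\beta,\qquad\int e^{|t|}dH\le\prod_k(1+\eta_k)\le1+\beta.$$

Thus its ratio to $\varphi_0$ lies in $[1-\beta,1+\beta]$. Dominated convergence gives $\psi'(z)\to\pm1$ as $z\to\pm\infty$, so (2.1) holds. Its characteristic function is positive because $\sum\epsilon_k<1/2$. Our supposition therefore applies to all of them.

Given $\varphi_{k-1}$, draw $\mu_i$ independently from $H_k$ and use noise $\varphi_{k-1}$. The observations are then independent with density $\varphi_k$. In this paragraph limits are as $p_k\to\infty$ with $k$ fixed. Since $P(|y_i|>t_k)\le2\epsilon_k/\eta_k$, the rule $bt_k\,\mathrm{sign}(y)1\{|y|>t_k\}$ has Bayes risk per coordinate at most

$$\epsilon_kt_k^2\{1-b+2b^2/\eta_k+o(1)\}.$$

Taking $b=\eta_k/4$ and $W=p_k\epsilon_kt_k^2=st_k^2/2$ gives $ER^*\le(1-\eta_k/8+o(1))W$. The event $\mathcal A=\{\boldsymbol\mu\in\Theta_0(s)\}$ fails with probability at most $e^{-cs}$. Since $s=o(W)$, the supposition for $\varphi_{k-1}$ yields

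$$E\big[1_{\mathcal A}\|\check{\boldsymbol\mu}-\boldsymbol\mu\|^2\big]\le(1-\eta_k/8+o(1))W,\qquad E\big[1_{\mathcal A}\|\boldsymbol\mu\|^2\big]\sim W.$$

By Minkowski's inequality, $E\|\check{\boldsymbol\mu}\|^2\ge c\eta_k^2W$. Choose $p_k$ so large that this is at least $2ks$, and that $p_j\epsilon_k\le2^{-k}$ for all $j<k$.

Finally, take noise $\varphi_\infty$ and $\boldsymbol\mu=\mathbf 0$, so that $R^*=0$. We have

$$\varphi_\infty\ge\varphi_k\prod_{j>k}(1-\epsilon_j),\qquad p_k\sum_{j>k}\epsilon_j\le1/2.$$

In dimension $p_k$, the joint density of the observations is therefore at least half the product density formed from $\varphi_k$. Hence $R(\check{\boldsymbol\mu})\ge ks$ along this subsequence, contradicting the supposition for $\varphi_\infty$. □

## 5 Discussion

For sparse vectors and regular log-concave noise, the two parts of the oracle rule can be learned from different parts of the sample. Violations of log-concavity in the tails reveal the probability that an observation carries a signal. The center of the sample reveals the noise density well enough to denoise those signals, under the further conditions of Theorem 2.2. The two tails are fitted without any symmetry constraint, so asymmetry in the numbers of signals, in their magnitudes and in the noise needs no separate modeling.

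The results have several limits. They are uniform in $\boldsymbol\mu$ but pointwise in $\varphi$, and they concern squared error only. We do not know whether (2.1) can be removed. The exponent 20 and the confidence bounds in (2.4) were chosen for short proofs, and we make no claim about performance at moderate $p$.

When $R^*=o(s)$, as for a few well separated signal values, Theorem 2.2 gives a vanishing error per signal but not a risk ratio tending to one. For known normal noise, Jiang and Zhang (2009) obtain that ratio down to polylogarithmic oracle risks. Whether this remains possible with unknown log-concave noise is left open.
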